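\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand{\SD}{{\rm SD}}
\newcommand{\GF}{{\rm GF}}
\newcommand{\Nm}{{\rm Nm}}
\newcommand{\E}{\mathbb{E}}

\title{Asymptotically optimal designs for higher-dimensional projections under the stratified $L_2$-discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Phi_{\SD,k}$ be the mean squared stratified $L_2$-discrepancy of the $k$-dimensional projections of a U-type $(n,m,s^p)$ design. Liu and Wang bounded this criterion for $k=2$ and left the general case $k=3$ open. For fixed $s$ and $k$ and nonincreasing weights, we determine $n\min\Phi_{\SD,k}$ up to $o(1)$ in each of the ranges $m\gg n$, $n^{1/2}\ll m\ll n$ and $n^{1/3}\ll m\ll n^{1/2}$. The minimum is the amount that a random design accumulates from interactions of order at least two, four and six, respectively. For Latin hypercubes with fixed exponential weights, $m\to\infty$ and $2\le k\le5$, the minimum is $o(1/n)$ if and only if $m^{\lfloor k/2\rfloor}=o(n)$. In the same three ranges we find the asymptotic minimum of the full discrepancy under the stabilized weights of Tian and Xu. We also show that the equal-distance orthogonal arrays sought by Liu and Wang do not exist for $p\ge2$.
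\end{abstract}

\section{Introduction}

A computer experiment often has many inputs of which only a few are active, so its design is judged largely by its low-dimensional projections. Sun, Wang and Xu (2019) made this precise by averaging the centered $L_2$-discrepancy over pairs of factors. Liu and Wang (2026) took the same average of the stratified $L_2$-discrepancy of Tian and Xu (2025). They expressed it through distances between runs and obtained a lower bound that is attained exactly when all these distances are equal.

Their identity is special to two dimensions. For triples of factors a further term appears that is not a function of the distances. Liu and Wang observed that this term is constant on orthogonal arrays of strength two, and proposed equal-distance arrays as minimizers within that class. They left open both the existence of such arrays and the problem for general U-type designs.

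In every fixed dimension, a random design with $n$ runs and $m$ factors has criterion value of order $1/n$. The usual way to do better is to expand the levels of an orthogonal array with many levels (Owen, 1992; Tang, 1993). An array of strength $2r$ or $2r+1$ needs at least order $m^r$ runs (Rao, 1947). For large alphabets, the linear codes surveyed by Yekhanin and Dumer (2004) give strengths three, four and five with about $m^{3/2}$, $m^{7/3}$ and $m^3$ runs. Over a fixed field of odd order, Rao's exponent is unattainable by regular arrays of strength three (Ellenberg and Gijswijt, 2017). For the parallel problem on nonlinear codes, Yekhanin (2026) recently reached the exponents $1$, $2$ and $3$, losing a factor $m^{o(1)}$. Arrays of near strength three were studied by He, Lin and Sun (2022).

We show that for the averaged criterion Rao's exponents $1$, $2$ and $2$ are the true thresholds, with no factor $m^{o(1)}$ lost, and we find the leading constants between the thresholds. Write $a\ll b$ for $a/b\to0$. For a fixed base and nonincreasing weights, we prove a lower bound for every projection dimension $k$ and every range $n^{1/(r+1)}\ll m\ll n^{1/r}$. For $r=0,1,2$ (where $r=0$ means $m\gg n$), we construct designs that attain it asymptotically for each fixed $k$. The base need not be a prime power, and $n$ may be any multiple of the number of levels. We do not know whether the bound is sharp for $r\ge3$.

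Section~\ref{s2} sets up the notation. Section~\ref{s3} states the main results, Section~\ref{s4} describes the constructions, and Section~\ref{s5} tabulates the constants. Section~\ref{s6} treats the full discrepancy and equal-distance designs. Open questions are collected in Section~\ref{s7}, and all proofs follow in the Supplementary Materials.

\section{Preliminaries}\label{s2}

\subsection{Notation}

Let $s\ge2$ and $p\ge1$ be integers with $s^p\mid n$. A U-type $(n,m,s^p)$ design is an $n\times m$ matrix $D=(x_{ac})$ in which every column contains each of $0,\ldots,s^p-1$ equally often. It is a Latin hypercube design (LHD) if $n=s^p$. All minima below are over U-type $(n,m,s^p)$ designs.

We write $\langle H\rangle$ for the mean of the entries of a matrix $H$, and $\circ$ for the entrywise product. The notation $H\preceq H'$ means that $H'-H$ is positive semidefinite. By the Schur product theorem, entrywise products of positive semidefinite matrices are positive semidefinite and are monotone in each factor for this order. Finally, $\rho_j=m^j/\{m(m-1)\cdots(m-j+1)\}$.

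\subsection{The stratified $L_2$-discrepancy}

For $0\le i\le p$, let $\delta_i(x,x')=1$ if $\lfloor x/s^{p-i}\rfloor=\lfloor x'/s^{p-i}\rfloor$, and $\delta_i(x,x')=0$ otherwise. In the first case we say that $x$ and $x'$ lie in the same stratum of depth $i$. \emph{Throughout the paper} the weights satisfy
\begin{equation}\label{W}
1=\omega(0)\ge\omega(1)\ge\cdots\ge\omega(p)\ge0,\qquad \omega(1)>0 .
\end{equation}
This covers the exponential weights $\omega(i)=y^i$ with $0<y\le1$. Put
\[
f=\sum_{i=0}^p\frac{\omega(i)}{s^i}\delta_i,\qquad
A_0=\sum_{i=0}^p\frac{\omega(i)}{s^i},\qquad
A_1=\sum_{i=0}^p\frac{\omega(i)}{s^{2i}},\qquad T=A_0-A_1 .
\]
Then $\omega(1)(s-1)/s^2\le T\le\omega(1)/(s-1)\le1\le A_1\le A_0\le2$. By Theorem~1 of Tian and Xu (2025), the squared stratified $L_2$-discrepancy is
\begin{equation}\label{SD}
\SD^2(D)=-A_1^m+\frac1{n^2}\sum_{a,b=1}^n\prod_{c=1}^m f(x_{ac},x_{bc}).
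\end{equation}
We write $f=A_1+T\kappa$, where
\begin{equation}\label{kappa}
\kappa=\sum_{i=1}^p\mu_i\kappa_i,\qquad \kappa_i=s^i\delta_i-1,\qquad \mu_i=\frac{\omega(i)}{s^{2i}T}.
\end{equation}
Each $\kappa_i$ is positive semidefinite with zero row sums, and $\kappa(x,x)=1$. Hence $|\kappa|\le1$. Let $K_c$ be the $n\times n$ matrix $(\kappa(x_{ac},x_{bc}))_{a,b}$, and let $\gamma_e$ be the mean of $\kappa^e$ over all pairs of levels.

\section{Uniform projection criteria in dimension $k$}\label{s3}

\begin{defi}
For $2\le k\le m$, let $\Phi_{\SD,k}(D)$ be the mean of $\SD^2$ over all $k$-column subdesigns of $D$. For $1\le j\le m$, the \emph{component of order $j$}, denoted $\Psi_j(D)$, is the mean of $\langle K_{c_1}\circ\cdots\circ K_{c_j}\rangle$ over distinct columns $c_1,\ldots,c_j$.
\end{defi}

The cases $k=2,3$ are the criteria of Liu and Wang (2026). We have $\Psi_1=0$ and $\Psi_j\ge0$, and expanding \eqref{SD} gives
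\begin{equation}\label{dec}
\Phi_{\SD,k}=\sum_{j=2}^k b_j\Psi_j,\qquad b_j=\binom kjA_1^{k-j}T^j .
\end{equation}
If the columns are independent and uniformly distributed over balanced columns, the off-diagonal entries of $K_c$ have mean $-1/(n-1)$. For this random design,
\begin{equation}\label{rand}
\E\,n\Psi_j=1+(-1)^j(n-1)^{1-j}.
\end{equation}
Its components of order at least $2r+2$ therefore contribute about $L_{k,r}/n$, where
\[
L_{k,r}=\sum_{j=2r+2}^k\binom kjA_1^{k-j}(A_0-A_1)^j
\]
and an empty sum is zero.

Let $S=m^{-1}\sum_cK_c$. Its entries are $S_{ab}=1-d_{ab}/(mT)$, where $d_{ab}=\sum_c\{A_0-f(x_{ac},x_{bc})\}$ is the weighted hierarchical distance of Liu and Wang. The next lemma shows that the terms which are not functions of these distances are controlled by the components themselves.

\begin{lemma}\label{mom}
For every U-type design and $2\le j\le m$,
\[
\bigl|\langle S^{\circ j}\rangle-\Psi_j\bigr|\le C_j\Bigl(\frac{\gamma_2}{m^{\lceil j/2\rceil}}+\frac1m\sum_{i=2}^j\Psi_i\Bigr),
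\]
where $C_j$ depends only on $j$. The same holds if $\kappa$ is replaced by any nonnegative combination of $\kappa_1,\ldots,\kappa_p$ with unit diagonal.
\end{lemma}

For $p=1$ there are exact relations between distance moments and word lengths (Delsarte, 1973; Xu, 2003). Lemma~\ref{mom} takes their place for $p>1$. Combining it with the device of Welch (1974), which bounds a nonnegative sum by its diagonal, gives the lower bound.

\begin{theorem}\label{low}
Let $r\ge0$ and $2r+2\le k\le m$. Every U-type $(n,m,s^p)$ design satisfies
\[
\Phi_{\SD,k}(D)\ge\frac{L_{k,r}}n\Bigl(1-\frac Cm-\frac{Cn}{m^{r+1}}\Bigr),
\]
where $C$ depends only on $k$.
\end{theorem}

Our main result is that the constant $L_{k,r}$ cannot be improved for $r\le2$.

\begin{theorem}\label{main}
Fix $s\ge2$ and $r\in\{0,1,2\}$. Let $n,m\to\infty$ with $s^p\mid n$ and $m^r=o(n)$, where $p$ and the weights may vary subject to \eqref{W}. There are random U-type $(n,m,s^p)$ designs $D_n$, whose distribution depends neither on $k$ nor on the weights, such that for every fixed $k\ge2$,
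\[
\E\,n\Phi_{\SD,k}(D_n)\le L_{k,r}+o(1).
\]
If in addition $n=o(m^{r+1})$, then
\[
\min_D\Phi_{\SD,k}(D)=\frac{L_{k,r}+o(1)}n,
\]
and $n\Phi_{\SD,k}(D_n)-L_{k,r}\to0$ in probability.
\end{theorem}

For LHDs and $k\le5$, we can say exactly when a design can beat random sampling by an unbounded factor.

\begin{coro}\label{lhd}
Fix $s\ge2$, $y\in(0,1]$ and $k\in\{2,3,4,5\}$. Let $\omega(i)=y^i$, $n=s^p\to\infty$ and $m\to\infty$. Then
\[
\min_D\Phi_{\SD,k}(D)=o(1/n)\quad\text{if and only if}\quad m^{\lfloor k/2\rfloor}=o(n).
\]
The condition is also necessary for every fixed $k\ge6$.
\end{coro}

\section{Construction of asymptotically optimal designs}\label{s4}

\subsection{Regular arrays with few short words}

Let $Q$ be an odd prime, and let $W=(w_1,\ldots,w_M)$ be a list of nonzero vectors in a vector space $V$ of size $N$ over $\GF(Q)$. The associated regular array has one run for each linear functional $x$ on $V$, with entries $x(w_1),\ldots,x(w_M)$.

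\begin{defi}
Draw distinct indices $c_1,\ldots,c_j$ uniformly, and independently draw $u_1,\ldots,u_j$ uniformly from $\GF(Q)\setminus\{0\}$. Put
\[
\beta_j(W)=N\Pr(u_1w_{c_1}+\cdots+u_jw_{c_j}=0).
\]
\end{defi}

Thus $\beta_j$ is the number of words of length $j$ divided by its expected value for independent uniform vectors. Strength $2r+1$ would require $\beta_j=0$ for $j\le2r+1$. We need these ratios only to be small, but we also need no excess of longer words.

Let $\ell=\lceil(Q-1)^{2r}\log Q\rceil$. We first define a list $W_0$ indexed by $a\in\GF(M)$.
\begin{itemize}
\item For $r=1$, let $M$ be the least power of $Q$ with $M\ge m$, and put $w_a=(1,a)$.
\item For $r=2$, let $q=Q^\ell$, and let $M=Q^h$ with $h$ the least odd integer such that $M\ge\max(m,q^{21})$. Choose a $\GF(Q)$-linear surjection $P:\GF(M)\to\GF(q^3)$, let $\Nm(z)=z^{1+q+q^2}$, and put
\[
w_a=\bigl(1,\,a,\,a^2,\,\Nm(Pa)\bigr)\in\GF(Q)\times\GF(M)^2\times\GF(q).
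\]
\end{itemize}
The list $W$ is obtained by appending to each $w_a$ a further $\ell$ coordinates, all independent and uniform on $\GF(Q)\setminus\{0\}$.

\begin{prop}\label{code}
Let $r\in\{1,2\}$. The list $W$ has $M\ge m$ vectors in a space of size $N\le C_Qm^r$, where $C_Q$ depends only on $Q$. Moreover,
\[
\E\,\beta_j(W)\le\bigl(\mathbf 1\{j\ge2r+2\}+\eta\bigr)\rho_j\qquad(2\le j\le m),
\]
where $\eta=O(Q^{-1}\log Q)$ with an absolute implied constant.
\end{prop}

The norm coordinate is due to Dumer (1995); see also Yekhanin and Dumer (2004). There the linear map is injective, which removes every word of length four at the cost of a factor $m^{1/3}$ in the run size. We use a map of bounded rank, which removes most of these words at a bounded cost. The appended coordinates exploit the familiar fact that a linear equation in an odd number of variables can have fewer solutions in a set than in a random set of the same density (see Fox, Pham and Zhao, 2021). The value of $\ell$ is large enough to suppress words of length $2r+1$ and small enough to leave longer words almost unaffected.

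\subsection{From regular arrays to U-type designs}

Suppose $N\le n$ and $M\ge m$. Take $t=\lfloor n/N\rfloor$ copies of the runs of the regular array, together with $n_0=n-tN$ extra runs. List the $s^p$ levels in increasing order, each $n/s^p$ times. Cut this list into $Q$ consecutive segments of sizes $\lfloor n/Q\rfloor$ or $\lceil n/Q\rceil$.

Select $m$ members of $W$ at random without replacement. For each selected vector $w$, independently generate a column as follows.
\begin{enumerate}
\item In each copy, choose an independent uniform bijection $\sigma$ from $\GF(Q)$ to the segments, and send run $x$ to segment $\sigma(x(w))$. Each segment receives $tN/Q\le\lfloor n/Q\rfloor$ runs.
\item Send the extra runs to the $n_0$ remaining places by a uniform bijection.
\item Within each segment, match its runs to its entries by an independent uniform bijection.
\end{enumerate}
The result is always a U-type $(n,m,s^p)$ design. The procedure adapts level expansion (Tang, 1993) and averaging over level permutations (Tang, Xu and Lin, 2012) to the case where $Q$ is unrelated to $n$ and $s$.

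\begin{prop}\label{transfer}
For every list $W$ as above and $2\le j\le m$, this design satisfies
\[
\E\,n\Psi_j\le\beta_j(W)+(1+\varepsilon)^j-1+\frac Nn(2Q+4)^j,
\qquad \varepsilon=C_s\frac{\log Q}Q+\frac{2Q^2}n,
\]
where $C_s$ depends only on $s$.
\end{prop}

\section{Numerical illustration}\label{s5}

Consider LHDs with $s=2$ and constant weights, so that $A_1\to4/3$ and $T\to2/3$. Table~\ref{tab} lists the limits given by Theorem~\ref{main}. Its first row is also the limit of the mean for random LHDs. For example, when $n^{1/2}\ll m\ll n$, the best LHD improves on a random one by a factor tending to $33$ in dimension four and to $131/11$ in dimension five.

\begin{table}[ht]
\centering
\caption{Limits of $(3/2)^k\,n\min\Phi_{\SD,k}$ for LHDs with $s=2$ and constant weights.}\label{tab}
\begin{tabular}{lrrrrrr}
\toprule
Range & $k=2$ & $k=3$ & $k=4$ & $k=5$ & $k=6$ & $k=7$\\
\midrule
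$m\gg n$ & 1 & 7 & 33 & 131 & 473 & 1611\\
$n^{1/2}\ll m\ll n$ & 0 & 0 & 1 & 11 & 73 & 379\\
$n^{1/3}\ll m\ll n^{1/2}$ & 0 & 0 & 0 & 0 & 1 & 15\\
\bottomrule
\end{tabular}
\end{table}

\section{Further results}\label{s6}

\subsection{The full discrepancy with stabilized weights}

For designs with many factors, Tian and Xu (2025) recommend $y=2/(m+1)$. With this choice, our designs are asymptotically optimal for the full discrepancy as well.

\begin{theorem}\label{full}
Fix $s\ge2$ and $r\in\{0,1,2\}$, and let $\omega(i)=\{2/(m+1)\}^i$. Let $n,m\to\infty$ with $s^p\mid n$, $m^r=o(n)$ and $n=o(m^{r+1})$. Then
\[
n\min_D\SD^2(D)\longrightarrow e^{2/s^2}\sum_{j\ge2r+2}\frac{\tau^j}{j!},\qquad \tau=\frac{2(s-1)}{s^2}.
\]
For the designs of Theorem~\ref{main}, $n\SD^2(D_n)$ converges in probability to the same limit.
\end{theorem}

\subsection{Equal-distance designs}

Call a U-type design \emph{equal-distance} if $d_{ab}$ is the same for all $a\ne b$. These are the designs attaining the lower bound of Liu and Wang. Part (i) below answers their existence question negatively for $p\ge2$. Part (ii) shows that equal distances alone give near-optimality among all U-type designs.

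\begin{prop}\label{equi}
\begin{itemize}
\item[(i)] If $p\ge2$ and $m\ge2$, no orthogonal array of strength two with $s^p$ levels is equal-distance.
\item[(ii)] If $D^*$ is equal-distance and $2\le k\le m$, then
\[
\Phi_{\SD,k}(D^*)\le\min_D\Phi_{\SD,k}(D)+\frac{C}{nm},
\]
where $C$ depends only on $k$ and $s$.
\end{itemize}
\end{prop}

\section{Discussion}\label{s7}

As the number of factors decreases, $n\min\Phi_{\SD,k}$ falls in steps. The components of orders two and three disappear as $m$ passes below $n$, and those of orders four and five disappear as it passes below $n^{1/2}$.

Three questions remain. First, we have not proved that Theorem~\ref{low} is sharp for $r\ge3$. By Proposition~\ref{transfer}, it would suffice to extend Proposition~\ref{code} to such $r$. Second, we have not found the limiting values when $m$ is proportional to $n^{1/2}$ or to $n$, apart from the information in Proposition~\ref{equi}(ii). Third, $C_Q$ grows very quickly with $Q$. The constructions therefore identify the optimal constants, but they are not intended for moderate run sizes, and better rates of convergence would be useful.

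\section*{Supplementary Materials}

\subsection*{Proof of Lemma~\ref{mom}}

Let $v_i\in[-1,1]$ be the value of $\kappa$ on pairs of levels whose deepest common stratum has depth $i$. Then $v_i-v_{i-1}=\mu_is^i$. For an integer $e\ge1$,
\[
\kappa^e=v_0^e+\sum_{i=1}^p(v_i^e-v_{i-1}^e)\delta_i=\gamma_e+\sum_{i=1}^p\mu_{e,i}\kappa_i,
\qquad |\mu_{e,i}|=\frac{|v_i^e-v_{i-1}^e|}{s^i}\le e\mu_i .
\]
Here $\gamma_1=0$, and $|\gamma_e|\le\gamma_2\le1$ for $e\ge2$.

Substitute this expansion into $\langle K_{c_1}^{\circ e_1}\circ\cdots\circ K_{c_d}^{\circ e_d}\rangle$. Every entrywise product of matrices $(\kappa_i(x_{ac},x_{bc}))_{a,b}$ has nonnegative mean. Hence the terms whose nonconstant factors are indexed by a given nonempty set $I\subseteq\{1,\ldots,d\}$ have total absolute value at most
\[
\Bigl(\prod_{l\in I}e_l\Bigr)\bigl\langle\circ_{l\in I}K_{c_l}\bigr\rangle .
\]
If $e_1+\cdots+e_d=j$, the mean over distinct $c_1,\ldots,c_d$ is therefore
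\begin{equation}\label{part}
\gamma_{e_1}\cdots\gamma_{e_d}+O_j(\Psi_2+\cdots+\Psi_j).
\end{equation}

Now expand $S^{\circ j}$ and group the $j$-tuples of columns by their pattern of equalities. Tuples with no repetition contribute $\Psi_j/\rho_j=\{1+O_j(1/m)\}\Psi_j$. A pattern with $d<j$ blocks, of sizes $e_1,\ldots,e_d$, contributes \eqref{part} times a weight at most $m^{d-j}\le1/m$. The product $\gamma_{e_1}\cdots\gamma_{e_d}$ vanishes unless every $e_l\ge2$. In that case its absolute value is at most $\gamma_2$, and $j-d\ge\lceil j/2\rceil$. Summing over the patterns proves the lemma. We used only that $\mu_i\ge0$ and $\kappa(x,x)=1$. \qed

\subsection*{Proof of Theorem~\ref{low}}

Let $R(x)=\sum_{j=2r+2}^kb_jx^j$, applied to matrices entrywise. This is the remainder of $(A_1+Tx)^k$ after its Taylor polynomial of degree $2r+1$. So for some $\theta\in[0,1]$,
\[
R(x)=\binom k{2r+2}(A_1+\theta Tx)^{k-2r-2}(Tx)^{2r+2},
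\]
which is nonnegative whenever $A_1+Tx\ge0$. Each $A_1+TS_{ab}$ is a mean of values of $f\ge0$, and $S_{aa}=1$. Keeping only the diagonal gives $\langle R(S)\rangle\ge L_{k,r}/n$.

Since $T\le A_1$, we have $b_j\le2^kb_i$ for $i\le j$. Lemma~\ref{mom} and \eqref{dec} then give
\[
\frac{L_{k,r}}n\le\langle R(S)\rangle\le\Bigl(1+\frac Cm\Bigr)\Phi_{\SD,k}+\frac{CL_{k,r}}{m^{r+1}} .
\]
The theorem follows because $(1-x)/(1+x')\ge1-x-x'$ for $x,x'\ge0$. \qed

\subsection*{Proof of Proposition~\ref{code}}

For $r=1$ we have $N=Q^{\ell+1}M$ and $M\le Qm$. For $r=2$ we have $N=Qq^2M^2$ and $M\le Q^2q^{21}m$. This proves the bound on $N$.

Let $\chi$ be a nontrivial additive character of $\GF(Q)$, and put
\[
\lambda_j=1+(-1)^j(Q-1)^{1-j}.
\]
Define $\beta_j^*$ like $\beta_j$, but with the indices drawn with replacement. Since $M\ge m$, we have $\beta_j\le\rho_j\beta_j^*$. Orthogonality of characters gives
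\begin{equation}\label{four}
\beta_j^*(W_0)=\sum_\xi\Bigl\{\frac1{Q-1}\sum_{u\ne0}F(u\xi)\Bigr\}^j,\qquad F(\xi)=\frac1M\sum_a\chi(\xi(w_a)),
\end{equation}
where $\xi$ runs over the linear functionals on the ambient space of $W_0$. Let $\Xi$ consist of the $Q$ functionals that involve only the first coordinate. These contribute $\lambda_j$ to \eqref{four}.

For $r=1$, the function $F$ vanishes off $\Xi$, and any two vectors of $W_0$ are independent. Thus
\begin{equation}\label{r1}
\beta_2(W_0)=0,\qquad \beta_j(W_0)\le\lambda_j\rho_j .
\end{equation}
Steps 1 and 2 give the corresponding estimates for $r=2$, where the ambient space of $W_0$ has size $QqM^2$.

\medskip\noindent\emph{Step 1: words of length at most four.}
Vandermonde's determinant gives $\beta_2(W_0)=\beta_3(W_0)=0$. For length four we follow Dumer's argument. Fix nonzero $u_1,\ldots,u_4$, and suppose $\sum_iu_iw_{a_i}=0$ with distinct $a_i$. Write $a_i=a_1+t_id$, where $d=a_2-a_1$, $t_1=0$ and $t_2=1$. The first three coordinates give
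\[
\sum_iu_i=\sum_iu_it_i=\sum_iu_it_i^2=0 .
\]
Eliminating $t_4$ yields
\[
u_3(u_3+u_4)t_3^2+2u_2u_3t_3+u_2(u_2+u_4)=0 .
\]
As $2u_2u_3\ne0$, there are at most two possibilities for $(t_3,t_4)$. As $h$ is odd, $\GF(M)$ contains no quadratic extension of $\GF(Q)$, so $t_3,t_4\in\GF(Q)$.

For $t\in\GF(Q)$, the expression $\Nm(Pa_1+tPd)$ is a polynomial in $t$ of degree at most three, and its coefficient of $t^3$ is $\Nm(Pd)$. The last coordinate therefore gives $\Nm(Pd)\sum_iu_it_i^3=0$. The sum is nonzero, again by Vandermonde's determinant, so $Pd=0$. There are $M$ choices of $a_1$ and at most $M/q^3$ choices of $d$. Hence
\begin{equation}\label{b4}
\beta_4(W_0)\le QqM^2\cdot\frac{2M^2q^{-3}}{M^4}\,\rho_4=\frac{2Q}{q^2}\rho_4 .
\end{equation}

\noindent\emph{Step 2: longer words.}
The complement of $\Xi$ is invariant under nonzero scalars, and $|F|\le1$. For $j\ge5$, Jensen's inequality in \eqref{four} thus gives
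\[
\beta_j^*(W_0)\le\lambda_j+\sum_{\xi\notin\Xi}|F(\xi)|^5 .
\]
Write $\xi(w_a)=\xi_0+{\rm Tr}(\xi_1a+\xi_2a^2)+{\rm tr}(\xi_3\Nm(Pa))$, where ${\rm Tr}$ and ${\rm tr}$ are the traces from $\GF(M)$ and $\GF(q)$ to $\GF(Q)$. Put $g(z)=\chi({\rm tr}(\xi_3\Nm(z)))$ for $z\in\GF(q^3)$.

Suppose $\xi_2\ne0$, and expand $g$ in additive characters. By Parseval's identity, the absolute values of its Fourier coefficients $\hat g$ sum to at most $q^{3/2}$. Each term produces a quadratic Gauss sum over $\GF(M)$, of modulus $M^{1/2}$. So $|F(\xi)|\le q^{3/2}M^{-1/2}$, and these functionals contribute at most
\[
QqM^2\cdot q^{15/2}M^{-5/2}\le Q/q^2 .
\]

Suppose $\xi_2=0$ and $\xi\notin\Xi$. If $\xi_3=0$, then $F(\xi)=0$. If $\xi_3\ne0$, averaging over cosets of $\ker P$ shows that $F(\xi)=0$ unless ${\rm Tr}(\xi_1a)$ is a linear function of $Pa$. The remaining values of $|F(\xi)|$, as $\xi_1$ varies, are the moduli of the Fourier coefficients of $g$. Therefore
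\[
\sum_{\xi_1}|F(\xi)|^4=\sum|\hat g|^4=\E_{z,d,e}\;g(z)\overline{g(z+d)}\,\overline{g(z+e)}\,g(z+d+e),
\]
where $z,d,e$ are independent and uniform on $\GF(q^3)$. Write $z'=z^q$. Up to terms not involving $z$,
\[
\Nm(z)-\Nm(z+d)-\Nm(z+e)+\Nm(z+d+e)
\]
equals the trace to $\GF(q)$ of $z(d'e''+d''e')$. The mean over $z$ therefore vanishes unless $d'e''+d''e'=0$. If this equation held with $de\ne0$, then $x=e'/d'$ would satisfy $x'=-x$, and so $x=x'''=-x$. This is impossible in odd characteristic. The fourth moment is thus at most $\Pr(de=0)\le2q^{-3}$. Summing over $\xi_0$ and $\xi_3$ gives at most $2Q/q^2$. Altogether,
\begin{equation}\label{b5}
\beta_j(W_0)\le(\lambda_j+3Q/q^2)\rho_j\qquad(j\ge5).
\end{equation}

\noindent\emph{Step 3: the appended coordinates.}
Let $r\in\{1,2\}$. A sum of $j$ independent uniform nonzero elements of $\GF(Q)$ vanishes with probability $\lambda_j/Q$. Distinct members of $W$ have independent appended coordinates, so
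\[
\E\,\beta_j(W)=\lambda_j^\ell\,\beta_j(W_0).
\]
By the choice of $\ell$, we have $\lambda_{2r+1}^\ell\le1/Q$, while for $j\ge2r+2$,
\[
\lambda_j^\ell\le\exp\{\ell(Q-1)^{-2r-1}\}=1+O(Q^{-1}\log Q).
\]
With \eqref{r1} and \eqref{b5}, this settles all $j\ge2r+1$. The only other case in which $\beta_j(W_0)$ may be nonzero is $r=2$, $j=4$. There \eqref{b4} and $\lambda_4\le2$ give
\[
\E\,\beta_4(W)\le2Q(2/Q^2)^\ell\rho_4\le4\rho_4/Q .
\]
This completes the proof. \qed

\subsection*{Proof of Proposition~\ref{transfer}}

For a random vector $Z$, write ${\rm Var}\,Z=\E\|Z-\E Z\|^2$. We use the permutation variance formula (Hoeffding, 1951), applied coordinatewise. For reals $z_i$, vectors $y_i$ and a uniform permutation $\sigma$ of $d\ge2$ objects,
\begin{equation}\label{perm}
{\rm Var}\sum_iz_iy_{\sigma(i)}=\frac1{d-1}\sum_i(z_i-\bar z)^2\sum_i\|y_i-\bar y\|^2 .
\end{equation}
For $d\le1$ the variance is zero.

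Write $\kappa(x,x')=\phi(x)^\top\phi(x')$, where $\|\phi(x)\|=1$ and $\sum_x\phi(x)=0$. Let $n_J$ be the size of segment $J$, and let $\phi_J$ and $v_J\le1$ be the mean and variance of $\phi$ on it. Then $v_J$ is the mean of $1-\kappa=\sum_i\mu_is^i(1-\delta_i)$ over ordered pairs of entries of $J$. Fewer than $s^i$ segments meet more than one stratum of depth $i$, and \eqref{W} gives $\mu_is^i\le2s^{1-i}$. Hence
\[
\bar v:=\frac1Q\sum_Jv_J\le2s\sum_{i\ge1}\min(s^{-i},Q^{-1})\le\frac{C_s\log Q}{2Q}.
\]

Fix the selected vectors, and consider column $c$ with vector $w$. For $z\in\mathbb R^n$ put $Z=\sum_az_a\phi(x_{ac})$, so that $z^\top(\E K_c)z=\E\|Z\|^2$. Let $z'$ and $z''$ be the restrictions of $z$ to the copies and to the extra runs. By conditioning on steps 1 and 2, we split $\E\|Z\|^2$ into the following four parts.

\emph{The variance from step 1.} In one copy, let $Z_u$ be the sum of the coordinates of $z$ over the runs with $x(w)=u$, and let $\bar Z$ be the mean of the $Z_u$. By \eqref{perm} and $\|\phi_J\|\le1$, this copy contributes at most $\frac Q{Q-1}\sum_u(Z_u-\bar Z)^2$. This is the quadratic form of the $N\times N$ matrix
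\[
G_c(x,x')=\frac{Q\,\mathbf 1\{x(w)=x'(w)\}-1}{Q-1}=\frac1{Q-1}\sum_{u\ne0}\chi\bigl(u(x-x')(w)\bigr).
\]

\emph{The variance from step 2.} By \eqref{perm}, it is at most $2\|z''\|^2$.

\emph{The mean conditional variance from step 3.} A run in a copy is sent to a uniformly distributed segment. By \eqref{perm}, this part is at most $2\bar v\|z'\|^2+2\|z''\|^2$.

\emph{The squared mean.} Since $\sum_Jn_J\phi_J=0$, the mean of $\phi$ at a run in a copy is
\[
\bar\phi=\frac1Q\sum_J\phi_J=\frac1n\sum_J\Bigl(\frac nQ-n_J\Bigr)\phi_J,\qquad\text{so}\qquad \|\bar\phi\|\le\frac Qn .
\]
If $n_0>0$, balance shows that the mean at an extra run is $-tN\bar\phi/n_0$. Its norm is at most $\min(1,Q/n_0)$, so its squared norm is at most $Q/n_0$. By the Cauchy--Schwarz inequality,
\[
\|\E Z\|^2\le\frac{2Q^2}n\|z'\|^2+2Q\|z''\|^2 .
\]

Adding the four parts gives $\E K_c\preceq H_c$. Here $H_c$ is block diagonal, with $t$ blocks $G_c+\varepsilon I_N$ and one block $(2Q+4)I_{n_0}$. The columns are independent and $G_c$ has unit diagonal. For distinct columns, the Schur product theorem therefore gives
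\[
n^2\,\E\langle K_{c_1}\circ\cdots\circ K_{c_j}\rangle\le t\sum_{x,x'}\prod_{l=1}^jG_{c_l}(x,x')+tN\{(1+\varepsilon)^j-1\}+n_0(2Q+4)^j .
\]
By the character formula for $G_c$, the mean of the sum over $x,x'$ with respect to the selected vectors is $N\beta_j(W)$. Divide by $n$, and use $tN\le n$ and $n_0<N$. \qed

\subsection*{Proof of Theorem~\ref{main}}

For $r=0$, let $D_n$ be the random design in \eqref{rand}. For $r=1,2$, use $m^r=o(n)$ to choose odd primes $Q\to\infty$ so slowly that $e^{2Q}C_Qm^r/n\to0$. Then $e^{2Q}N/n\to0$, $\eta\to0$ and $\varepsilon\to0$. For large $n$, let $D_n$ be the design of Section~\ref{s4}. Propositions~\ref{code} and~\ref{transfer} give, for $2\le j\le m$,
\begin{equation}\label{up}
\E\,n\Psi_j\le\bigl(\mathbf 1\{j\ge2r+2\}+\eta\bigr)\rho_j+(1+\varepsilon)^j-1+\frac Nn(2Q+4)^j .
\end{equation}
In all three cases, $\E\,n\Psi_j\le\mathbf 1\{j\ge2r+2\}+o(1)$ for fixed $j$. Since $\sum_jb_j\le A_0^k\le2^k$, the first assertion follows from \eqref{dec}.

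Suppose also that $n=o(m^{r+1})$. Then $n\Phi_{\SD,k}(D)\ge L_{k,r}-o(1)$ uniformly in $D$. This is Theorem~\ref{low} if $k\ge2r+2$, and is trivial otherwise. The formula for the minimum follows. Finally, $n\Phi_{\SD,k}(D_n)-L_{k,r}$ is bounded below by a deterministic $-o(1)$ and has mean at most $o(1)$. It therefore tends to zero in $L^1$, and so in probability. \qed

\subsection*{Proof of Corollary~\ref{lhd}}

Put $\nu=\lfloor k/2\rfloor$. For $k\le5$, sufficiency is the first assertion of Theorem~\ref{main} with $r=\nu$, because $L_{k,\nu}=0$.

For necessity, let $k\ge2$ be arbitrary, and suppose $m^\nu\ge\alpha n$ along a subsequence, with $\alpha>0$. Apply Lemma~\ref{mom} to the kernel $\kappa'=\kappa_i/(s^i-1)$, for which $\gamma_2=1/(s^i-1)$. Denote the associated quantities by $S'$ and $\Psi_j'$. Then, with $C$ depending only on $k$,
\[
\frac1n\le\langle (S')^{\circ2\nu}\rangle\le C\sum_{j=2}^{2\nu}\Psi_j'+\frac C{(s^i-1)\alpha n}.
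\]
Fix $i$ so large that the last term is at most $1/(2n)$. This is permitted because $p\to\infty$. By \eqref{kappa} and $T\le1$, we have $\theta\kappa'\preceq\kappa$ with $\theta=y^is^{-2i}$, and hence $\Psi_j\ge\theta^j\Psi_j'$. Also $b_j\ge\{y(s-1)/s^2\}^j$. By \eqref{dec}, $n\Phi_{\SD,k}$ is bounded away from zero along the subsequence, uniformly over designs. \qed

\subsection*{Proof of Theorem~\ref{full}}

Taking $k=m$ in \eqref{dec} gives
\[
A_1^{-m}\SD^2=\sum_{j=2}^m\alpha_j\Psi_j,\qquad \alpha_j=\frac{\tau_n^j}{j!\,\rho_j},\qquad \tau_n=\frac{mT}{A_1}.
\]
Uniformly in $p$, we have $A_1^m\to e^{2/s^2}$ and $\tau_n\to\tau\le1/2$. We may assume $\tau_n\le1$, so that $\alpha_j$ decreases with $j$.

Fix $k\ge2r+2$. The polynomial $\sum_{j=2r+2}^k\alpha_jx^j$ is nonnegative on $[-1,1]$, since its lowest degree is even and its coefficients are positive and decreasing. Apply it to the entries of $S$, keep the diagonal, and use Lemma~\ref{mom}. As $\alpha_j\to\tau^j/j!>0$ for each $j\le k$, we obtain
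\[
\frac1n\sum_{j=2r+2}^k\alpha_j\le\{1+O(1/m)\}A_1^{-m}\SD^2+O(m^{-r-1}),
\]
with constants depending only on $k$ and $s$. Letting $n\to\infty$ and then $k\to\infty$ proves the lower bound.

For $r=1,2$, multiply \eqref{up} by $\alpha_j$ and sum. This gives
\[
\E\,nA_1^{-m}\SD^2(D_n)\le\sum_{j\ge2r+2}\frac{\tau_n^j}{j!}+\eta e^{\tau_n}+\bigl(e^{\tau_n(1+\varepsilon)}-e^{\tau_n}\bigr)+\frac Nne^{2Q+4},
\]
and the last three terms tend to zero. For $r=0$, use instead $\E\,n\Psi_j\le1+1/(n-1)$, which follows from \eqref{rand}. Convergence in probability follows as in Theorem~\ref{main}. \qed

\subsection*{Proof of Proposition~\ref{equi}}

The matrix $S$ has unit diagonal and zero row sums, so its off-diagonal entries have mean $-1/(n-1)$. For an equal-distance design they all take this value. In that case $S$ acts as a scalar on the vectors with zero sum.

(i) For $i=1,2$, choose a nonzero $g_i\in\mathbb R^n$ that is constant on each depth-$i$ stratum of column $1$ and sums to zero on each stratum of depth $i-1$. Then $K_1g_i=n(\mu_i+\cdots+\mu_p)g_i$. Strength two gives $K_cg_i=0$ for $c\ne1$. Thus $g_1$ and $g_2$ are eigenvectors of $S$ with zero sum, and their eigenvalues differ by $n\mu_1/m>0$. The design is therefore not equal-distance.

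(ii) For every U-type design,
\begin{equation}\label{second}
\langle S^{\circ2}\rangle=\Bigl(1-\frac1m\Bigr)\Psi_2+\frac{\gamma_2}m .
\end{equation}
For $D^*$ the left side is $1/(n-1)$, so $m\ge\gamma_2(n-1)$. Moreover,
\[
\gamma_2=\sum_{i,l}\mu_i\mu_l(s^{\min(i,l)}-1)\ge\mu_1^2\ge s^{-4}.
\]
Hence $n=O_s(m)$.

Let $R(x)=\sum_{j=2}^kb_jx^j$. Use \eqref{second} for $j=2$ and Lemma~\ref{mom} for $j\ge3$. For every U-type design,
\[
\Bigl|\Phi_{\SD,k}-\langle R(S)\rangle+\frac{b_2\gamma_2}m\Bigr|\le C'\Bigl(\frac1{m^2}+\frac{\Phi_{\SD,k}}m\Bigr),
\]
where $C'$ depends only on $k$. The function $R$ is convex where $A_1+Tx\ge0$, so $D^*$ minimizes $\langle R(S)\rangle$ by Jensen's inequality.

Let $\Phi_0=\min_D\Phi_{\SD,k}(D)$, which is $O_k(1/n)$ by \eqref{rand}, and let $\Delta=\Phi_{\SD,k}(D^*)-\Phi_0$. Applying the last display to $D^*$ and to an optimal design gives
\[
\Delta\le C'\Bigl(\frac2{m^2}+\frac{2\Phi_0+\Delta}m\Bigr).
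\]
If $m\ge2C'$, this yields $\Delta=O_{k,s}(1/(nm))$. Otherwise $m$ and $n$ are bounded in terms of $k$ and $s$, and the bound $\Delta\le2^k$ suffices. \qed

\end{document}
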